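# Minimax Regret of Online Convex Optimization Over Erdős-Rényi Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much regret random link failures cost in distributed online convex optimization. Each edge of a connected base graph on $N$ nodes is active in each round with probability $p$, and every node competes with the best fixed decision for the system-wide loss. For losses fixed in advance, we characterize the minimax regret up to a logarithmic factor for every base graph, probability $p$, dimension $d$ and horizon $T$. It is governed by the chance that information travels unusually fast. On classical Erdős-Rényi networks it is $\tilde\Theta\big(N(\sqrt T+\min\{T,\sqrt{\tau T},\tau\sqrt d\})\big)$ with $\tau=\max\{1,1/(Np)\}$, compared with the bound $\mathcal O(p^{-1}N^{3/2}\sqrt T)$ of Lei et al. Over long horizons, every node of such a network attains the centralized minimax regret, including its leading constant. On any base graph of diameter $\Delta$, we obtain leading terms $\mathcal O(N\sqrt{\Delta T})$ and $\mathcal O(N\Delta\ln T)$ for convex and strongly convex losses. Neither depends on $p$.

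## 1 Introduction

In online convex optimization, a learner chooses a point, sees a convex loss, and repeats. The optimal regret has order $\sqrt T$ for convex losses and $\ln T$ for strongly convex losses [2–4]. When the losses are spread over a network, a node must also wait for information held elsewhere.

Lei, Yi, Hong, Chen and Shi [1] studied this problem over random links. Their main theorem bounds the regret of every node by $\mathcal O(N^{3/2}(1-\rho)^{-1}\sqrt T)$, where the spectral gap $1-\rho$ vanishes as $p\to0$. Such a bound suggests that scarce communication multiplies the regret. We show that in fixed dimension it only adds a lower-order term, and we determine the transition to high dimension on every graph.

### 1.1 The Framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $\Delta$. In round $t$, node $i$ chooses $x_{i,t}\in\mathcal K\subset\mathbb R^d$ and learns its loss $f_{i,t}$. It then exchanges messages over its active links. Each edge is active with probability $p\in(0,1)$, independently across edges and rounds. The regret of node $j$ is

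$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_{j,t})-\min_{u\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(u).$$

The losses are arbitrary but fixed in advance. Remark 1 shows that this is essential. The nodes know the problem parameters and share a random seed. An algorithm has *short messages* if it sends at most one vector of $\mathbb R^d$ in each direction of an active link per round, as in [1].

To *flood* a message means that every node holding it forwards it over all active links, one hop per round. Let $P_j(S,h)$ be the probability that a message flooded from $S\subseteq\mathcal V$ reaches $j$ within $h$ rounds. Define

$$\Psi=\max\left\{\sqrt T,\ \max_{\substack{j,\ S\neq\emptyset,\ 1\le h\le T\\ P_j(S,h)\le1/2}}\frac{|S|}{N}\min\Big\{\sqrt{hT},\ \frac{h\sqrt d}{P_j(S,h)}\Big\}\right\},\tag{1}$$

with $1/0=\infty$ and an empty maximum equal to zero. We write $\Lambda=\ln(2NT)$ and $\|x\|_H^2=x^\top Hx$. The letter $C$ denotes universal constants, and $C'$ denotes constants depending only on $\mathcal G,p,d$.

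### 1.2 Main Results

**Algorithms:** The nodes maintain a common reference point, which changes slowly. Each node corrects it with importance-weighted gradients that happen to arrive early. In expectation, the corrections cancel the cost of the slow updates.

**Regret Bounds:** The minimax regret is $N\Psi$ up to a factor $\mathcal O(\Lambda^{5/2})$. Table 1 lists the results. All upper bounds after the first row use short messages.

| Setting | Lei et al. [1] | This work | Lower bound proved here |
|---|---|---|---|
| Convex, any graph | $N^{3/2}\sqrt T/(1-\rho)$ | $\tilde{\mathcal O}(N\Psi)$ | matches up to logarithms |
| Convex, complete graph | $N^{3/2}\sqrt T/p$ | $\tilde{\mathcal O}\big(N(\sqrt T+\min\{T,\sqrt{\tau T},\tau\sqrt d\})\big)$ | matches up to logarithms |
| Convex, complete graph, $T\to\infty$ | $N^{3/2}\sqrt T/p$ | $(1+o(1))N\sqrt T$ | same constant for $d\ge2$ |
| Convex, any graph, $T\to\infty$ | $N^{3/2}\sqrt T/(1-\rho)$ | $\mathcal O(N\sqrt{\Delta T})$ | matches up to a constant |
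| Strongly convex, any graph, $T\to\infty$ | $N^{3/2}\ln T/(1-\rho)$ | $\mathcal O(N\Delta\ln T)$ | none |

Table 1: Regret with unit radius, gradient bound and strong convexity parameter.

### 1.3 Related Work

The closest work is [1], whose model is also treated in the monograph [6]. Randomly available agents are studied in [7]. For links that never fail, Wan et al. [5] obtained the nearly optimal bounds $\mathcal O(N\gamma^{-1/4}\sqrt{T\ln N})$ and $\mathcal O(N\gamma^{-1/2}\ln N\ln T)$, where $\gamma$ is the spectral gap of the gossip matrix. Running their method over random links by retransmission multiplies these bounds by about $p^{-1/2}$ and $p^{-1}$. Since $\Delta=\mathcal O(\gamma^{-1/2}\ln N)$, our leading terms over failing links have at most the order of theirs over perfect links.

For compressed communication of quality $\omega$, the works [8, 9] give upper and lower bounds proportional to $\sqrt{T/\omega}$. The lower bound models compression by randomly dropped messages. For random links in fixed dimension, we show that such a rate is forced when losses can react to link states, and can be beaten when they cannot.

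A related distinction is known for a single learner with $s$ switches [10]. There, Agarwal et al. [11] obtained regret $\tilde{\mathcal O}(\sqrt T+\sqrt d\,T/s)$, which has the shape of our complete-graph bound. Their learner sees every loss and chooses when to move. A node in our model sees only its own losses and cannot choose when it hears from others.

We borrow the regularized Gibbs density from [11], the use of its mean from exponential weighting [3], and blocking and alternating copies from [5, 12]. Our dyadic decomposition is the one used in multipole methods [13], and Lemma 6 is a supply-demand argument in the manner of [17].

## 2 Full Information Feedback

We use the assumptions of [1], stated with a radius in order to track constants.

**Assumption 1.** *The set $\mathcal K$ is convex and compact, and lies within distance $R$ of a point $o\in\mathcal K$. Its diameter is $D\le2R$.*

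**Assumption 2.** *Every $f_{i,t}$ is convex, with $\|\nabla f_{i,t}\|\le G_f$ on $\mathcal K$.*

Subgradients may replace gradients. By passing to its affine hull, we assume that $\mathcal K$ has nonempty interior.

Time is divided into blocks, which are assigned alternately to two copies of Algorithm 1. While one copy plays, the network prepares a summary of the other copy's last block. Within a block of length $B$, node $i$ produces vectors $g_{i,t}$ of norm at most $G_f$. Write $g_t=\frac1N\sum_ig_{i,t}$.

**Definition 1.** An *$(A,\nu)$-estimator*, where $A\ge B$, is a protocol that gives node $j$ a vector $z_{j,t}$ before each round $t$ of the block. It uses only the vectors, links and fresh randomness of that block. For every fixed array $(g_{i,t})$, every $j$ and every $0\preceq H\preceq I$, it satisfies

$$\|z_{j,t}\|\le AG_f,\qquad 2\sum_t\langle g_t,H\,\mathbb Ez_{j,t}\rangle\ge\Big\|\sum_tg_t\Big\|_H^2-\nu BG_f^2.\tag{2}$$

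A set $\mathcal J\subseteq\mathcal V$ is *representative* if every $j$ has some $j'\in\mathcal J$ such that $z_{j,t}$ and $z_{j',t}$ have the same law for each $t$.

For example, $\mathbb Ez_{j,t}=\sum_{s<t}g_s$ gives $\nu=1$, by expanding the square. The set $\mathcal V$ is always representative.

---

**Algorithm 1** Corrected exponential weights (one copy, $M$ blocks, $n=MB$ rounds)

Input: $c\in\mathcal K$, $\eta>0$, $\theta\in(0,10^{-3}]$, an $(A,\nu)$-estimator, and a representative set $\mathcal J$.

Initialize: $\kappa=1+11\theta$, $\beta=\theta^2/(\eta A^2G_f^2)$, and $F_1(x)=\|x-c\|^2/(2\eta)$.

For $k=1,\dots,M$:

1. Each node computes the mean $m$ and covariance $\mathbf\Sigma$ of the density proportional to $e^{-\beta F_k}$ on $\mathcal K$.
2. In each round $t$ of the block, node $j$ plays $x_{j,t}=m-\kappa\beta\mathbf\Sigma z_{j,t}$ and then computes $g_{j,t}=\nabla f_{j,t}(m)$.
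3. The nodes obtain a common *summary* $(\hat g,v)$.
   - The vector $\hat g$ satisfies $\|\hat g\|\le BG_f$ and $\|\hat g-\sum_tg_t\|\le G_f/n$.
   - A node $i$ and a round $t$ of the block are drawn uniformly. Among the vectors $\nabla f_{i,t}(x_{j,t})-g_{i,t}$ with $j\in\mathcal J$, the vector $v$ is one of largest $\mathbf\Sigma$-norm.
4. They set $F_{k+1}=F_k+\ell_k$, where
$$\ell_k(x)=\langle\hat g,x-m\rangle+\tfrac B2\big(\langle v,x-m\rangle-2\theta\|v\|_{\mathbf\Sigma}\big)_+ .$$

---

Let $\mathcal R^*(T)$ be the infimum over algorithms of the worst-case value of $\max_j\mathbb E[\mathsf{Reg}(j,T)]$ when $\mathcal K$ is a ball of radius $R$. This infimum allows arbitrary messages.

**Theorem 1** (Minimax regret on every network). *Let Assumptions 1 and 2 hold. For every $\mathcal G,p,d,T$, some algorithm satisfies*
$$\mathbb E[\mathsf{Reg}(j,T)]\le CNG_fR\,\Psi\Lambda^{5/2}\qquad\text{for all }j\in\mathcal V.$$
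*Moreover, $\mathcal R^*(T)\ge NG_fR\,\Psi/15$.*

The upper bound has three steps. First, exponential weights pays for the squared gradient sum of each block, and (2) cancels that payment. Second, the hinge in $\ell_k$ pays for the randomness of the corrections, without any smoothness assumption. Third, a flow argument converts (1) into an estimator. The lower bound balances the comparator's gain against the chance that information arrives early.

**Corollary 1.** *Up to constants depending only on $\mathcal G$,*
$$\Psi\asymp\sqrt T+\min\Big\{T,\ \sqrt{T/p},\ \big(\sqrt d\,T^{\Delta-1}p^{-\Delta}\big)^{1/(2\Delta-1)}\Big\}.$$

The rate $\sqrt{T/p}$, which the typical waiting time suggests, is therefore correct in high dimension when $T\ge1/p$. In fixed dimension, the term containing $p$ is $o(\sqrt T)$. On a star, for instance, it grows as $T^{1/3}$.

## 3 Classical Erdős-Rényi Networks

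When $\mathcal G$ is complete, short messages suffice and the leading constant can be identified.

**Theorem 2** (Complete base graph). *Let Assumptions 1 and 2 hold. Put $\tau=\max\{1,1/(Np)\}$ and $\Phi=\sqrt T+\min\{T,\sqrt{\tau T},\tau\sqrt d\}$.*

*(i) For each $\epsilon\in(0,1]$, an algorithm with short messages satisfies, for all $j$,*
$$\mathbb E[\mathsf{Reg}(j,T)]\le NG_fR\Big((1+\epsilon)\sqrt T+C\epsilon^{-3}\tau\sqrt d\,\Lambda^{5/2}\Big).$$

*(ii) We have $C^{-1}NG_fR\,\Phi\le\mathcal R^*(T)\le CNG_fR\,\Phi\Lambda^{5/2}$. The upper bound is attained with short messages.*

*(iii) For fixed $N$, $p$ and $d\ge2$, $\mathcal R^*(T)/(NG_fR\sqrt T)\to1$ as $T\to\infty$.*

Each node has about $pNT$ contacts in expectation. For large $T$ and $d\le T$, regret $\mathcal O(N\sqrt T)$ thus requires order $\sqrt{dT}$ contacts per node, and this many suffice up to logarithms.

**Remark 1.** Losses that react to past link states force regret $\Omega(NG_fR\min\{T,\sqrt{\tau T}\})$, even for $d=1$. Appendix B gives the proof.

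## 4 Short Messages on General Networks

On every base graph, short messages suffice to remove $p$ from the leading term.

**Theorem 3** (Convex losses). *Let Assumptions 1 and 2 hold. For each $\epsilon\in(0,1]$, an algorithm with short messages satisfies, for all $j$,*
$$\mathbb E[\mathsf{Reg}(j,T)]\le NG_fR\Big((1+\epsilon)\sqrt{(2\Delta-1)T}+C'\epsilon^{-3}\ln^{3/2}(2T)\Big).$$
*Moreover, $\mathcal R^*(T)\ge NG_fR\sqrt{\Delta T}/60$ for $T\ge\Delta$.*

**Assumption 3.** *Every $f_{i,t}$ is $\alpha$-strongly convex on $\mathcal K$.*

**Theorem 4** (Strongly convex losses). *Let Assumptions 1–3 hold. An algorithm with short messages satisfies, for all $j$,*
$$\mathbb E[\mathsf{Reg}(j,T)]\le\frac{NG_f^2}{\alpha}\big(C\Delta\ln T+C'\big).$$

The constants $C'$ are exponential in $\Delta$, so these two theorems concern long horizons.

## 5 Conclusions

We have determined the full-information minimax regret for convex losses over every Erdős-Rényi network, up to a factor $\Lambda^{5/2}$. Several questions remain. The algorithm of Theorem 1 forwards lists of gradients, and we match it at all horizons with short messages only on the complete graph. Algorithm 1 uses exact moments of log-concave densities, and we make no claim about its running time. Bandit feedback is not covered.

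## Broader Impact Section

This is a theoretical study. Its bounds may help in setting communication budgets for networks of learning devices.

# Supplementary Material

## A Proofs of Section 2

We use the following published facts.

- **(F1)** [14, Section 5] Linear images of log-concave laws are log-concave. A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1. It satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$.
- **(F2)** [15] A density proportional to $e^{-\lambda\|x-c\|^2/2}$ times a log-concave function has covariance at most $I/\lambda$.
- **(F3)** [16] Independent uniform signs satisfy $\mathbb E|\sum_ka_k\varepsilon_k|\ge(\sum_ka_k^2/2)^{1/2}$.

We complete the last blocks with fictitious rounds of zero loss. A node that misses a summary plays $o$ from then on. We analyze the *ideal run*, in which a valid summary is supplied whenever communication fails to produce one. If each summary fails with probability at most $T^{-2}$, the real and ideal runs differ with probability at most $1/T$. Their expected regrets then differ by at most $NG_fD$, which our bounds absorb.

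### A.1 Preliminary Lemmas

**Lemma 1.** *Let $\xi,\zeta$ each be log-concave with mean 0 and variance 1, with any joint law. For $\sigma,s\in[0,\theta]$,*
$$\ln\mathbb E\,e^{-\sigma\zeta-s(\xi-2\theta)_+}\le\kappa\sigma^2/2-s/80.$$

**Proof.** By (F1), $\mathbb E|\zeta|^k\le e\,k!$. Hence
$$\mathbb Ee^{-\sigma\zeta}\le1+\sigma^2/2+2e\sigma^3\le1+\kappa\sigma^2/2.$$
The event $\{\xi\ge1/6,\ \zeta\le250\}$ has probability at least $1/e-1/6-250^{-2}>1/5$. On this event,
$$e^{-\sigma\zeta}\big(1-e^{-s(\xi-2\theta)_+}\big)\ge e^{-1/4}(1-e^{-s/12})\ge s/16.$$
The left side is nonnegative everywhere. So the expectation in the lemma is at most $1+\kappa\sigma^2/2-s/80$, and $\ln y\le y-1$ finishes the proof. $\square$

Put $f_t=\frac1N\sum_if_{i,t}$. With $m$ the reference point of round $t$, define
$$b_{i,t}(x)=f_{i,t}(x)-f_{i,t}(m)-\langle g_{i,t},x-m\rangle\ge0,\qquad b_t=\tfrac1N\textstyle\sum_ib_{i,t}.$$

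**Lemma 2.** *Algorithm 1 plays in $\mathcal K$. In the ideal run, for every $j$ and $u\in\mathcal K$,*
$$\mathbb E\sum_t\Big[f_t(x_{j,t})-f_t(u)+\frac{b_t(u)}2\Big]\le\frac{\|u-c\|^2}{2\eta}+\frac{\eta G_f^2}2\Big[\kappa\nu n+\frac{CA^2d}{\theta^2}\ln\Big(2+n+\frac D{\eta G_f}\Big)\Big]+G_fD,\tag{A.1}$$
*where the sum is over the rounds of the copy. With $c=o$ and a suitable $\eta$,*
$$\mathbb E\sum_t[f_t(x_{j,t})-f_t(u)]\le G_fR\Big(\sqrt{\kappa\nu n}+C\theta^{-1}A\sqrt{d\ln(2n)}\Big).\tag{A.2}$$

**Proof.** *Feasibility.* By (F2), $\beta\mathbf\Sigma\preceq\eta I$. Thus $\beta\|a\|_{\mathbf\Sigma}\le\theta$ whenever $\|a\|\le AG_f$. Since $\kappa\le2$, Cauchy–Schwarz gives
$$|\langle w,x_{j,t}-m\rangle|\le2\theta\|w\|_{\mathbf\Sigma}\qquad\text{for all }w.\tag{A.3}$$
By (F1), for each $w$ some $x\in\mathcal K$ has $\langle w,x-m\rangle\ge\|w\|_{\mathbf\Sigma}/6$. No hyperplane therefore separates $x_{j,t}$ from $\mathcal K$, so $x_{j,t}\in\mathcal K$.

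*One block.* Let $\mathbb E_k$ condition on the history before block $k$. This fixes $m$, $\mathbf\Sigma$ and, because the losses are fixed in advance, all $g_{i,t}$ of the block. Write $g=\sum_tg_t$.

Let $(i,t)$ be the pair drawn in step 3, and let $y$ be the decision that produces $v$. Convexity of $b_{i,t}$ and (A.3) give
$$b_{i,t}(u)\ge b_{i,t}(y)+\langle v,u-y\rangle\ge\langle v,u-m\rangle-2\theta\|v\|_{\mathbf\Sigma}.$$
Also $b_{i,t}(u)\ge0$. Averaging over the pair, the hinge term of $\ell_k(u)$ has conditional mean at most $\frac12\sum_tb_t(u)$.

For $j\in\mathcal J$, convexity and (A.3) also give
$$b_{i,t}(x_{j,t})\le\langle\nabla f_{i,t}(x_{j,t})-g_{i,t},\,x_{j,t}-m\rangle\le2\theta\|v\|_{\mathbf\Sigma}.$$
Thus $\mathbb E_k\sum_tb_t(x_{j,t})\le2\theta B\,\mathbb E_k\|v\|_{\mathbf\Sigma}$. This extends to every $j$, because $\mathcal J$ is representative.

Now use the identity
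$$f_t(x_{j,t})-f_t(u)=\langle g_t,x_{j,t}-m\rangle+b_t(x_{j,t})-\langle g_t,u-m\rangle-b_t(u)$$
and apply (2) with $H=\beta\mathbf\Sigma/\eta$. The block contributes to the left side of (A.1) at most
$$\mathbb E\Big[-\frac{\kappa\beta}2\|g\|_{\mathbf\Sigma}^2+2\theta B\|v\|_{\mathbf\Sigma}-\ell_k(u)\Big]+\frac{\kappa\eta\nu BG_f^2}2+\frac{G_fD}n.\tag{A.4}$$

*The potential.* Let $Z_k=\int_{\mathcal K}e^{-\beta F_k}$. Apply Lemma 1 with $\sigma=\beta\|\hat g\|_{\mathbf\Sigma}$ and $s=\beta B\|v\|_{\mathbf\Sigma}/2$. Both are at most $\theta$, since $\|v\|\le2G_f$ and $B\le A$. We obtain
$$\frac1\beta\ln\frac{Z_{k+1}}{Z_k}\le\frac{\kappa\beta}2\|\hat g\|_{\mathbf\Sigma}^2-\frac{B\|v\|_{\mathbf\Sigma}}{160}\le\frac{\kappa\beta}2\|g\|_{\mathbf\Sigma}^2-2\theta B\|v\|_{\mathbf\Sigma}+\frac{2\eta BG_f^2}n.$$
Substitute this into (A.4) and sum over blocks. The left side of (A.1) is at most
$$\mathbb E\Big[\frac1\beta\ln\frac{Z_1}{Z_{M+1}}-\sum_k\ell_k(u)\Big]+\frac{\kappa\eta\nu nG_f^2}2+2\eta G_f^2+G_fD.\tag{A.5}$$

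The convex function $F_{M+1}$ varies by at most $\Omega=D^2/(2\eta)+2nG_fD$ on $\mathcal K$. With $\delta=1/(1+\beta\Omega)$, it is at most $F_{M+1}(u)+1/\beta$ on $(1-\delta)u+\delta\mathcal K$. This set has volume $\delta^d\operatorname{vol}\mathcal K\ge\delta^dZ_1$. Hence the bracket in (A.5) is at most
$$\frac{\|u-c\|^2}{2\eta}+\frac{1+d\ln(1+\beta\Omega)}\beta.$$
Since $\beta\Omega\le(n+D/(\eta G_f))^2$, this proves (A.1).

*Tuning.* Set $Q=\kappa\nu n+C\theta^{-2}A^2d\ln(2+5n)$ and $\eta=R/(G_f\sqrt Q)$. If $\sqrt Q\le2n$, then $D/(\eta G_f)\le4n$, and (A.1) gives the bound $G_fR(\sqrt Q+2)$. Otherwise the trivial bound $2G_fRn$ is smaller. This proves (A.2). $\square$

Let $t_*$ be the least $h\ge1$ such that $P_j(S,h)>1/2$ for all $j$ and all $|S|\ge N/8$. The next lemma shows that large sets control flooding from a single node.

**Lemma 3.** *For $0<\delta\le1/2$, a message flooded from one node reaches all nodes within $Ct_*\ln(N/\delta)$ rounds with probability at least $1-\delta$.*

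**Proof.** By time reversal, $P_a(S,h)$ is also the probability that a flood from $a$ meets $S$ within $h$ rounds.

For a list $\mathcal A$ of nodes, let $S(\mathcal A)=\{a:P_a(\mathcal A,2t_*)\le1/4\}$. Call $\mathcal A$ *saturated* if $|S(\mathcal A)|<N/8$. Starting from the source, we maintain a list $a_1,\dots,a_k$ of informed nodes such that $a_i\in S(\{a_1,\dots,a_{i-1}\})$ for each $i$. Its entries are necessarily distinct.

Suppose the list is unsaturated, and consider a fresh window of $t_*$ rounds. Let $W_i$ be the set reached from $\{a_1,\dots,a_i\}$ in this window, with $W_0=\emptyset$. Process $i=1,\dots,k$ in order. If the current list $\mathcal A$ is saturated, call step $i$ good. Otherwise, if $W_i$ meets $S(\mathcal A)$, append the least node of the intersection and call the step good.

Condition on $W_1,\dots,W_{i-1}$. These sets determine the current list, and the conditioning involves only edges touching $W_{i-1}$. Resample those edges throughout the window. The resulting links have their original law. If the flood from $a_i$ in the resampled network avoids $W_{i-1}$, it uses no resampled edge and so lies inside $W_i$. Step $i$ is therefore good with conditional probability at least $1/2-P_{a_i}(W_{i-1},t_*)$. Moreover,
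$$\mathbb E\,P_{a_i}(W_{i-1},t_*)=P_{a_i}(\{a_1,\dots,a_{i-1}\},2t_*)\le1/4.$$

The expected number of good steps is thus at least $k/4$. With probability at least $1/8$, there are at least $k/8$ of them. In that case the list saturates or grows by a factor of at least $9/8$. At most $9\ln N+1$ such successes produce a saturated list.

A saturated list informs an expected fraction at least $7/32$ of the nodes in $2t_*$ rounds. It therefore informs at least $N/8$ nodes with probability at least $3/32$. After that, a given node $j$ is reached in $t_*$ rounds with probability greater than $1/2$.

Reaching $j$ thus takes at most $9\ln N+3$ successes in windows of length $2t_*$. Each window succeeds with conditional probability at least $3/32$. A binomial tail bound and a union bound over $j$ finish the proof. $\square$

**Lemma 4.** *An algorithm with short messages has expected regret at most $CNG_fR\min\{T,\sqrt{t_*\Lambda T}\}$ at every node.*

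**Proof.** Take $B=\lceil Ct_*\Lambda\rceil$. If $B>T$, play $o$. Otherwise alternate two copies of projected gradient descent started at $o$, each holding its decision fixed within a block. After a block, a uniformly drawn node floods the sum of its gradients. By Lemma 3, this fails with probability at most $T^{-2}$.

The flooded vector is an unbiased gradient of the block's average loss, with norm at most $BG_f$. Each copy has $M\le T/B$ blocks. The gradient descent bound $R^2/(2\eta)+\eta MB^2G_f^2/2$ [2] then gives regret at most $G_fR\sqrt{BT}$ per copy for the losses $f_t$. $\square$

Now let $B=2^L\ge2$, and number the rounds of a block from 0. A *dyadic interval* is a set $I=[ah,(a+1)h)\subseteq[0,B)$, where $a$ is an integer and $h$ is a power of two. Its *window* consists of the $h$ rounds beginning with its last round. Windows of equal length are disjoint. Write $g_{i,I}=\sum_{s\in I}g_{i,s}$ and $g_I=\sum_{s\in I}g_s$.

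**Lemma 5.** *For each $t<B$, the set $[0,t)$ has a partition $\mathcal D(t)$ into dyadic intervals whose windows end before round $t$. It has at most three members of each length $h$. These depend only on the dyadic interval $J\ni t$ of length $h$, and we denote them by $\mathcal D_J$.*

**Proof.** Let $\mathcal D(0)=\emptyset$. For $t\ge1$ and $h=1,2,4,\dots,B$, set $e_h=\max\{0,h(\lfloor t/h\rfloor-1)\}$. Then $e_1=t-1$, $e_B=0$ and $e_h-e_{2h}\in\{0,h,2h\}$. Take the singleton $\{t-1\}$, and split each $[e_{2h},e_h)$ into intervals of length $h$. Both endpoints depend only on $\lfloor t/h\rfloor$. When this range is nonempty, $e_h+h\le t$, so its windows end before $t$. $\square$

**Lemma 6.** *Fix $j$ and $1\le h\le T$. Let $\Gamma$ be the set of nodes whose floods reach $j$ in a window of $h$ rounds. Put $\lambda_h=\max\{2,\Psi/(h\sqrt d)\}$ and $\epsilon_h=\Psi/\sqrt{hT}$. There are weights $\omega_i(\Gamma)\ge0$, vanishing for $i\notin\Gamma$, such that*
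$$\sum_i\omega_i(\Gamma)\le\lambda_h,\qquad\mathbb E\omega_i(\Gamma)\le\frac1N,\qquad\sum_i\mathbb E\omega_i(\Gamma)\ge1-\epsilon_h.$$

**Proof.** Every $S$ satisfies $\lambda_hP_j(S,h)\ge|S|/N-\epsilon_h$. This is immediate if $P_j(S,h)>1/2$. Otherwise (1) gives either $|S|/N\le\epsilon_h$ or $|S|/N\le\lambda_hP_j(S,h)$.

Form a flow network. Join a source to each possible value $W$ of $\Gamma$, with capacity $\lambda_h\mathbb P(\Gamma=W)$. Join $W$ to each $i\in W$, with infinite capacity. Join each $i$ to a sink, with capacity $1/N$. The minimum cut is
$$\min_S\big[\lambda_hP_j(S,h)+1-|S|/N\big]\ge1-\epsilon_h.$$
Take a maximum flow, and let $\omega_i(W)$ be its value on $(W,i)$ divided by $\mathbb P(\Gamma=W)$. $\square$

### A.2 Proof of Theorem 1

**Upper bound.** We first show that
$$\Psi\ge\tfrac1{16}\min\{T,\sqrt{t_*T},t_*\sqrt d\}.\tag{A.6}$$
This is clear if $t_*=1$. Otherwise some $j$ and $|S|\ge N/8$ have $P_j(S,t_*-1)\le1/2$, and we take $h=\min\{t_*-1,T\}$ in (1).

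Let $B=2^L$ have order $t_*\Lambda$, with a sufficiently large constant. Lemma 4 proves the upper bound if $B>T$, or if one of the first two terms attains the minimum in (A.6). We may therefore assume that
$$B\le T,\qquad L\le C\Lambda,\qquad B\le C\Lambda\Psi/\sqrt d.$$

Run two copies of Algorithm 1 with block length $B$, $\theta=10^{-3}$ and $\mathcal J=\mathcal V$. To form a summary, flood all gradients and decisions of the block simultaneously, and then flood $v$. By Lemma 3 and a union bound, this takes at most $B$ rounds except with probability $T^{-2}$.

For the estimator, each node $i$ floods $g_{i,I}$ during the window of $I$. Let $\Gamma_I$ be the set of nodes whose vectors reach $j$ in that window. Using Lemma 6 with $h=|I|$, define
$$\tilde g_I=\sum_i\omega_i(\Gamma_I)g_{i,I},\qquad z_{j,t}=\sum_{I\in\mathcal D(t)}w(I,t)\,\tilde g_I,$$
where $w(I,t)\le L$ counts the dyadic intervals containing both $I$ and $t$.

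Since $\|\tilde g_I\|\le(2|I|+\Psi/\sqrt d)G_f$, we may take
$$A=L\big(2B+3(L+1)\Psi/\sqrt d\big)\le C\Lambda^2\Psi/\sqrt d.$$
The bias $r_I=\mathbb E\tilde g_I-g_I$ satisfies $\|r_I\|\le\epsilon_{|I|}|I|G_f=G_f\Psi\sqrt{|I|/T}$.

Expanding squares over all dyadic intervals $J$ gives
$$2\sum_t\sum_{I\in\mathcal D(t)}w(I,t)\langle g_t,Hg_I\rangle=\sum_J\|g_J\|_H^2-(L+1)\sum_t\|g_t\|_H^2.$$
For $I\in\mathcal D_J$, the weight $w(I,t)$ takes one value $w(I,J)$ on all $t\in J$. Also $\mathcal D_{[0,B)}=\emptyset$. By $2ab\le a^2+b^2$, the biases contribute
$$2\sum_J\sum_{I\in\mathcal D_J}w(I,J)\langle g_J,Hr_I\rangle\ge-\sum_{J\ne[0,B)}\Big(\|g_J\|_H^2+\frac{9L^2G_f^2\Psi^2|J|}T\Big).$$
The lengths in the last sum total $LB$. Adding the two displays proves (2) with
$$\nu=L+1+9L^3\Psi^2/T\le C\Lambda^3\Psi^2/T.$$
Each copy has $n\le2T$ rounds. Apply (A.2) to both and multiply by $N$.

**Lower bound.** Center the ball at 0. Fix $j,S,h$ from (1), and put $q=P_j(S,h)\le1/2$. Set
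$$M=\lfloor T/h\rfloor,\quad n=\min\{M,\lfloor1/(4q^2)\rfloor\},\quad k=\min\{d,\lfloor M/n\rfloor\},\quad a=R/\sqrt k.$$
Assign $n$ blocks of length $h$ to each of $k$ coordinates, with all blocks disjoint. In a block assigned to coordinate $r$, draw a fresh uniform sign $\varepsilon$ and give every node of $S$ the loss $G_f|x^{(r)}-a\varepsilon|$. All other losses are zero.

With probability $1-q$, no flood from $S$ started in the block reaches $j$ within it. This event is independent of the signs. On it, $j$'s decisions in the block are independent of $\varepsilon$. So the expected system-wide loss of $j$'s decision is at least $(1-q)|S|G_fa$ per round.

Let the comparator have each used coordinate equal to $a$ times its majority sign, and the others zero. It has norm $R$. Its loss on one coordinate is $|S|G_fah\big(n-|\sum_{l\le n}\varepsilon_l|\big)$. By (F3) and $qn\le\sqrt n/2$,
$$\mathbb E[\mathsf{Reg}(j,T)]\ge|S|G_fahk\big(\sqrt{n/2}-qn\big)\ge|S|G_fRh\sqrt{kn}/5.$$
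Furthermore, $kn\ge\min\{dn,M/2\}\ge\frac18\min\{T/h,d/q^2\}$. The regret is therefore at least
$$\frac{|S|G_fR}{15}\min\{\sqrt{hT},h\sqrt d/q\}.$$
Some fixed choice of signs attains this average.

The same argument applies with $S=\mathcal V$, $h=1$ and $q=0$, because decisions precede the current loss. This gives the term $\sqrt T$. If differentiability is required, replace $|y|$ by $\sqrt{y^2+\iota^2}$ and let $\iota\to0$. $\square$

### A.3 Proof of Corollary 1

Constants here depend only on $\mathcal G$. Let $P(h)=\min_{j,S\ne\emptyset}P_j(S,h)$. Following a shortest path gives $P(h)\ge\mathbb P(\mathrm{Bin}(h,p)\ge\Delta)$. A union bound over simple paths between two nodes at distance $\Delta$ gives $P(h)\lesssim(ph)^\Delta$.

Hence $P(h)$ crosses $1/2$ at $h\asymp1/p$, and $P(h)\asymp(ph)^\Delta$ for $\Delta\le h\lesssim1/p$. Values $h<\Delta$ contribute $\mathcal O(\sqrt T)$ to (1). Therefore
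$$\Psi\asymp\sqrt T+\max_{1\le h\le\min\{T,1/p\}}\min\{\sqrt{hT},\sqrt d\,h^{1-\Delta}p^{-\Delta}\}.$$
The first entry of the minimum increases in $h$, and the second does not. Their crossing value is $(\sqrt d\,T^{\Delta-1}p^{-\Delta})^{1/(2\Delta-1)}$. Comparing it with the endpoints proves the claim. $\square$

## B Proofs of Section 3

To run two protocols with short messages, use the shared seed to assign each edge in each round to one of them uniformly. Each protocol then has its own *channel*, an Erdős-Rényi network with parameter $p/2$. We never use independence between channels.

*Proof of Theorem 2.* **The estimator.** In the first channel, let each node also count itself as a neighbor with probability $p/2$. Its neighbor set then contains each node independently with probability $p/2$. It is nonempty with probability $\pi=1-(1-p/2)^N\ge1/(3\tau)$.

In every round, draw one common length uniformly from $\{1,2,4,\dots,B\}$. Each node $i$ sends $g_{i,I}$ for the interval $I$ of that length whose window contains the round, if there is one.

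For an interval $I$ of length $h$, node $j$ receives at least one such vector with probability $q_h=1-(1-\pi/(L+1))^h$. In the first round in which this happens, it selects a sender $i$ uniformly and sets $\tilde g_I=g_{i,I}/q_h$. If it receives none, it sets $\tilde g_I=0$. The selected sender is uniform on $\mathcal V$, so $\mathbb E\tilde g_I=g_I$.

Thus $z_{j,t}=\sum_{I\in\mathcal D(t)}\tilde g_I$ has $\nu=1$. The inequality $1-(1-y)^h\ge hy/(1+hy)$ gives $h/q_h\le h+3\tau(L+1)$, so we may take
$$A=B+9\tau(L+1)^2.$$
The law of $z_{j,t}$ does not depend on $j$, so $\mathcal J=\{1\}$ is representative.

**The summary.** Suppose $B,n\le2T$. Thin the second channel to link probability $p'=1/(2N\tau)$, and let $\mathbf L$ be its Laplacian in a round. Starting from the local gradient sums, iterate $\mathbf y\leftarrow(I-\mathbf L/3)\mathbf y$, which preserves their average.

Put $a=Np'\le1$. On the orthogonal complement of $\mathbf 1$, independence of the edges gives $\mathbb E\mathbf L=aI$ and $\mathbb E\mathbf L^2=(a^2+2a(1-p'))I$. The expected squared disagreement therefore contracts by a factor at most $1-a/3=1-1/(6\tau)$ per round. By Markov's inequality, after $C\tau\Lambda$ rounds node 1 has error at most $G_f/n$, except with probability $T^{-2}/4$. It projects its value onto the ball of radius $BG_f$ to obtain $\hat g$.

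Next, flood $\hat g$, the decision $x_{1,t}$ of the sampled round, and $v$, in that order. Direct links alone give $t_*\le\lceil16\tau\rceil$ in this channel. By Lemma 3, the summary is ready within $B_2$ rounds except with probability $T^{-2}$, where $B_2\le C\tau\Lambda$ is a power of two.

**Part (i).** Set $\theta=\epsilon/1000$. The second copy uses blocks of length $B_2$. The first uses a power of two $B_1\in[\theta^{-2}B_2,2\theta^{-2}B_2)$. If $B_1>T$, the trivial bound $2NG_fRT$ suffices. Otherwise the copies have
$$n_1\le T+B_1,\qquad n_2\le\theta^2T+B_2$$
rounds, and both have $A\le C\theta^{-2}\tau\Lambda^2$. By (A.2), the regret is at most
$$NG_fR\Big(\sqrt\kappa(1+\theta)\sqrt T+C\theta^{-3}\tau\sqrt d\,\Lambda^{5/2}\Big).$$
Finally, $\sqrt\kappa(1+\theta)\le1+\epsilon$.

**Part (ii).** For the upper bound, use the better of (i) and Lemma 4. For the lower bound, if $\tau<2$, use $\Psi\ge\sqrt T$. Otherwise take $S=\mathcal V\setminus\{j\}$ and $h=\min\{T,\lfloor\tau/2\rfloor\}$. Then $P_j(S,h)\le Nph\le1/2$, so $\Psi\ge\Phi/C$, and Theorem 1 applies.

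**Part (iii).** The upper limit follows from (i). For the lower limit we use the argument of [4], with the ball centered at 0. Give all nodes the loss $\langle a_t,x\rangle$. Choose $a_t$ of norm $G_f$ orthogonal to $\sum_{s<t}a_s$, with its sign such that $\langle a_t,\mathbb Ex_{1,t}\rangle\ge0$. This recursion defines a deterministic sequence with $\|\sum_ta_t\|=G_f\sqrt T$. Hence $\mathbb E[\mathsf{Reg}(1,T)]\ge NG_fR\sqrt T$. $\square$

*Proof of Remark 1.* The case $\tau=1$ follows from Theorem 1. Otherwise let $\mathcal K=[-R,R]$. Give node $j$ zero loss and all other nodes the loss $G_f\varepsilon x$. Redraw the uniform sign $\varepsilon$ after every round in which $j$ has an active link. The decision of $j$ is then independent of the current sign, so its expected loss is zero.

Let $Y$ be the number of signs used, so that $\mathbb EY\le1+NpT$. By (F3), Cauchy–Schwarz and Jensen's inequality, the expected regret is at least
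$$(N-1)G_fR\,\mathbb E\frac T{\sqrt{2Y}}\ge\frac{(N-1)G_fRT}{\sqrt{2(1+NpT)}}.\qquad\square$$

## C Proofs of Section 4

*Proof of Theorem 3.* Use two channels, and compute $P_j$ with link probability $p/2$. For the estimator, draw one uniform node-round pair $(i,s)$ per block, and flood $g_{i,s}$ from round $s$. If $s<t$ and node $j$ holds this vector before round $t$, set
$$z_{j,t}=\frac{NB\,g_{i,s}}{P_j(\{i\},t-s)}.$$
Otherwise set $z_{j,t}=0$.

The denominator is zero for $t-s<\operatorname{dist}(i,j)$ and at least $(p/2)^\Delta$ otherwise. So we may take $A=NB(2/p)^\Delta$. At most $\Delta-1$ gradients of each node are missing from the mean, which gives
$$\Big\|\mathbb Ez_{j,t}-\sum_{s<t}g_s\Big\|\le(\Delta-1)G_f.$$
Hence (2) holds with $\nu=2\Delta-1$.

Take $\mathcal J=\mathcal V$. A summary needs $2N+1$ successive floods: the local gradient sums, the decisions of the sampled round, and $v$. By Lemma 3, $B_2\le C'\ln(2T)$ rounds suffice. Choose $\theta$ and $B_1$ as in Theorem 2(i). Then (A.2) gives the upper bound.

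For the lower bound, take two nodes at distance $\Delta$. One of them, say $j$, is at distance at least $\Delta/2$ from every node of some set $S$ with $|S|\ge N/2$. If $\Delta\ge3$, then $h=\lceil\Delta/2\rceil-1\ge\Delta/4$ has $P_j(S,h)=0$. Hence $\Psi\ge\sqrt{\Delta T}/4$. This also holds for $\Delta\le2$, and Theorem 1 applies. $\square$

*Proof of Theorem 4.* Strong convexity gives $D\le2G_f/\alpha$ and $b_t(u)\ge\frac\alpha2\|u-m\|^2$.

Use epochs $r=0,1,\dots$ of length $T_r=2^r$, and three channels with parameter $p/3$. In epoch $r$, start two new copies with the protocols of Theorem 3. Give them $\theta=10^{-3}$, $\eta_r=16/(\alpha T_r)$ and a common center $c_r$. Choose equal block lengths $B_r\le C'(r+1)$ such that some summary of the epoch fails with probability at most $4^{-r}$. Then $A\le C'(r+1)$, and each copy has at most $T_r+B_r$ rounds.

Set $c_0=c_1=o$. Node 1 defines $c_{r+2}$ as the average of its reference points over the rounds of epoch $r$, using $o$ for any it lacks. It floods $c_{r+2}$ in the third channel during epoch $r+1$. A node that misses a center or a summary plays $o$ only until the end of the affected epoch.

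By Lemma 3, epoch $r$ agrees with its ideal run from $c_r$ except with probability $C'4^{-r}$. In the ideal run of a complete epoch, Jensen's inequality gives
$$\frac12\sum_tb_t(u)\ge\frac{\alpha T_r}4\|u-\bar m\|^2,$$
where $\bar m$ is the average reference point. When the runs agree, $\bar m=c_{r+2}$. A disagreement changes the loss and this quadratic term by at most $CT_rG_f^2/\alpha$.

Apply (A.1) to both copies, conditionally on the history before the epoch. Since $D/(\eta_rG_f)\le T_r$, we get
$$\mathbb E\sum_{t\in\text{epoch }r}[f_t(x_{j,t})-f_t(u)]\le U_r-U_{r+2}+\frac{G_f^2}\alpha\Big(C\Delta+C'\frac{(r+1)^3}{2^r}\Big),$$
where $U_r=\frac{\alpha T_r}{16}\mathbb E\|u-c_r\|^2$. For an incomplete last epoch, the same bound holds without the term $-U_{r+2}$.

The terms $U_r$ telescope, and $U_0+U_1\le G_f^2/\alpha$. There are at most $1+\log_2T$ epochs, and $\sum_r(r+1)^32^{-r}$ is finite. Summing over epochs and multiplying by $N$ proves the theorem. $\square$
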